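# On the exact order of the difference between the NPMLE of a monotone density and a Grenander-type estimator in multi-sample biased sampling models

Claude

*Autonomous unpublished manuscript*

**Abstract:** In $s$-sample biased sampling models, the nonparametric maximum likelihood estimator (NPMLE) of a decreasing density and a Grenander-type estimator are known to differ by $o_p(n^{-1/3})$ at a fixed interior point. In this article, we determine the size of this difference for positive Lipschitz weight functions on a compact interval. A finite-sample inequality shows that it is $O_p(n^{-1/2})$, uniformly over the interval, for every bounded decreasing density. Suppose further that the density is bounded away from zero and that its derivative is bounded and bounded away from zero. Then $n^{2/3}$ times the difference has an explicit limit law at interior points where the weights are differentiable, and its $L_p$ norms, $p<\infty$, converge to explicit constants. The supremum distance is $O_p((\log n/n)^{2/3})$, and we find its limiting constant when the density and the weights are continuously differentiable. The rates are exact wherever the pooled weight function has a nonzero derivative.

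**MSC2020 subject classifications:** Primary 62G07, 62G20.

**Keywords and phrases:** Asymptotic equivalence, density estimation, Kiefer–Wolfowitz theorem, least concave majorant, shape-constrained estimation, $s$-sample biased sampling.

## 1. Introduction

In many studies the chance that a unit is observed depends on the value being measured. Length-biased sampling of fibres [3] is a classical example, and vaccine trials [8] provide examples with several differently biased samples. The $s$-sample model covers both. Let $G_0$ be an unknown distribution function on $[a,b]$ with density $g_0$, and let $w_1,\dots,w_s$ be known positive functions. The observations $X_{ij}$, $i=1,\dots,s$, $j=1,\dots,n_i$, are independent, and $X_{ij}$ has density
$$f_i\triangleq \frac{w_ig_0}{W_i},\qquad W_i\triangleq\int_a^b w_ig_0 .$$

Vardi [22] constructed the unrestricted NPMLE $\mathbb G_n$ of $G_0$, and Gill, Vardi and Wellner [9] developed its large sample theory. When $g_0$ is decreasing, it has two natural estimators. The first is the NPMLE $\hat g_n$ of Chan, Ling, Sit and Yam [1], which maximizes
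$$L_n(g)\triangleq\prod_{i=1}^s\frac{\prod_{j=1}^{n_i}g(X_{ij})}{\big[\int_a^b w_ig\big]^{n_i}}$$
over decreasing densities. The second is the Grenander-type estimator $\tilde g_n$, the left derivative of the least concave majorant of $\mathbb G_n$.

The two coincide for a single unbiased sample [10]. Analogous pairs of estimators agree to first order at a point under right censoring [12] and in the Cox model [18]. For the present model, Chan, Ling, Sit and Yam [2, Theorem 4.1] proved that
$$n^{1/3}[\hat g_n(t_0)-\tilde g_n(t_0)]\xrightarrow{\mathbb P}0\tag{1.1}$$
at a fixed interior point, under Assumption 1 below. Their proof identifies the joint limit of the two estimators, and so gives no rate in (1.1). In their Section 7 they leave open whether the supremum distance over $[a,b]$ tends to zero, and at what rate. To our knowledge, (1.1) is the best comparison available.

The goal of this article is to find the exact size of $\hat g_n-\tilde g_n$. Throughout, the weights are positive and Lipschitz on $[a,b]$. Theorem 3.1 bounds the difference, for every data set, in terms of the gap between $\mathbb G_n$ and its least concave majorant. This gives the uniform rate $n^{-1/2}$ for every bounded decreasing $g_0$, with no smoothness or strict monotonicity.

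Under the assumptions of [2], Theorem 4.1 then gives
$$n^{2/3}[\hat g_n(t_0)-\tilde g_n(t_0)]\xrightarrow{d}\rho(t_0)\mathbb A+\psi(t_0)$$
whenever the weights are differentiable at $t_0$. Here $\rho$ and $\psi$ are explicit functions, and $\mathbb A$ is a nondegenerate functional of Brownian motion with parabolic drift. The theorem also gives the limits of the $L_p$ distances and a uniform bound of order $(\log n/n)^{2/3}$. If $g_0$ and the weights are continuously differentiable on $[a,b]$, it gives
$$\Big(\frac n{\log n}\Big)^{2/3}\sup_t|\hat g_n(t)-\tilde g_n(t)|\xrightarrow{\mathbb P}\frac18\max_t|\rho(t)|.$$
The supremum includes the boundary regions, so this settles the question raised in [2].

The gap below a concave majorant has been studied extensively. Its uniform order is the subject of Kiefer and Wolfowitz [13] and of [6, 7]. Its local and integrated limits are in [7, 15, 16, 17, 23], and we reprove the versions needed here under our assumptions. We also borrow the following ideas:

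- the min–max argument for isotonic regression [20];
- the contraction property of isotonic regression (see [25]);
- Doeblin's minorization argument for Markov chains;
- local linear trend statistics and disjoint perturbations from multiscale testing [4, 5].

The new ingredient is an exact identity linking the gap to the difference between two *density* estimators. It lets us avoid inverse processes altogether.

The article is organized as follows. Section 2 fixes the notation, and Section 3 proves the finite-sample inequality. Section 4 states the main theorem and proves all of it except the constant in the supremum distance, which is derived in Section 5. Section 6 contains some remarks, and three auxiliary lemmas are proved in the Appendix.

## 2. Setting and notation

Let $-\infty<a<b<\infty$. "Decreasing" means nonincreasing, and the estimators are left-continuous on $(a,b]$. Integrals without limits and the norms $\|\cdot\|_p$ refer to this interval. All observations lie in $(a,b)$ with probability one, and we consider only such data.

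Put $n\triangleq\sum_in_i$ and $\lambda_{ni}\triangleq n_i/n$. In asymptotic statements $s$ is fixed and $\lambda_{ni}\to\lambda_i>0$. Let $F_i$ be the distribution function of $f_i$, let $\bar F_n\triangleq\sum_i\lambda_{ni}F_i$, and let $\mathbb F_n$ be the empirical distribution function of the pooled sample.

Since the weights are positive and Lipschitz, there is an $L$ with $|w_i'|\le Lw_i$ almost everywhere for all $i$. Put $\kappa\triangleq e^{-L(b-a)}$. Every positive linear combination $\omega$ of the weights satisfies $|\omega'|\le L\omega$ and $\max\omega\le\kappa^{-1}\min\omega$. Moreover, $\kappa\le w_i/\int w_i\,dG\le\kappa^{-1}$ for every probability measure $G$ on $[a,b]$.

With $\tilde W_i\triangleq\int w_i\,d\mathbb G_n$ and $\hat W_i\triangleq\int w_i\hat g_n$, define the pooled weights
$$\tilde w_n\triangleq\sum_i\frac{\lambda_{ni}w_i}{\tilde W_i},\quad \hat w_n\triangleq\sum_i\frac{\lambda_{ni}w_i}{\hat W_i},\quad w_n\triangleq\sum_i\frac{\lambda_{ni}w_i}{W_i},\quad w\triangleq\sum_i\frac{\lambda_iw_i}{W_i}.$$
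All four take values in $[\kappa,\kappa^{-1}]$, and $d\bar F_n=w_n\,dG_0$. For positive weights, Vardi's estimator exists and is the probability measure satisfying [22]
$$d\mathbb G_n=d\mathbb F_n/\tilde w_n.\tag{2.1}$$

Write $\mathcal MH$ for the least concave majorant of a function $H$, and put
$$\Delta_n\triangleq\mathcal M\mathbb G_n-\mathbb G_n.$$
For $u\le x\le v$ with $u<v$, the height of the chord above $H$ is
$$C_H(u,v;x)\triangleq\frac{(v-x)H(u)+(x-u)H(v)}{v-u}-H(x).$$
It is linear in $H$, and its absolute value is at most the oscillation of $H$ on $[u,v]$. If $H$ is absolutely continuous, it is also at most $v-u$ times the oscillation of $H'$ on $[u,v]$.

The *knots* of a decreasing step function are $a$, $b$ and its jump points. Its *faces* are the intervals $(\sigma,\tau]$ between consecutive knots. Let $\omega$ be positive and continuous, and let $H$ be a distribution function with finite support in $(a,b)$. The *$\omega$-fit* of $H$ is the left slope of the least concave majorant of the curve $t\mapsto(\int_a^t\omega,H(t))$. Equivalently, it is the decreasing left-continuous step function $g$ whose *residual*
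$$D(t)\triangleq\int_a^tg\omega-H(t)$$
is nonnegative and vanishes at the knots of $g$. Thus $\tilde g_n$ is the $1$-fit of $\mathbb G_n$, with residual $\Delta_n$.

We shall pass between $\tilde g_n$ and $\hat g_n$ through an intermediate estimator. Let $\bar g_n$ be the $\tilde w_n$-fit of $\mathbb F_n$, and let $D_n$ be its residual. This is a generalized Grenander-type estimator in the sense of [24]. If $(\tilde\sigma,\tilde\tau]$ and $(\bar\sigma,\bar\tau]$ are the faces of $\tilde g_n$ and $\bar g_n$ containing $t$, put
$$I_t\triangleq(\bar\sigma,\tilde\tau],\qquad J_t\triangleq(\tilde\sigma,\bar\tau].$$

## 3. A finite-sample comparison of $\hat g_n$ and $\tilde g_n$

The first result is deterministic, and its constants depend on neither $s$ nor the sample sizes.

**Theorem 3.1.** *For positive Lipschitz weights, every data set in $(a,b)$, every $t\in(a,b]$ and $1\le p\le\infty$,*
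$$|\hat g_n(t)-\tilde g_n(t)|\le L\kappa^{-1}\|\Delta_n\|_\infty+2L\kappa^{-4}\|\Delta_n\|_1\,\tilde g_n(t),$$
$$\|\hat g_n-\tilde g_n\|_p\le L\kappa^{-2}\|\Delta_n\|_p+2L\kappa^{-4}\|\Delta_n\|_1\|\tilde g_n\|_p .$$

**Corollary 3.2.** *For positive Lipschitz weights and any decreasing density $g_0$ on $[a,b]$,*
$$\sup_t\frac{|\hat g_n(t)-\tilde g_n(t)|}{1+\tilde g_n(t)}=O_p(n^{-1/2}).$$
*If $g_0$ is bounded, then $\|\tilde g_n\|_\infty=O_p(1)$ and $\|\hat g_n-\tilde g_n\|_\infty=O_p(n^{-1/2})$.*

The proof requires three lemmas. The first compares $\hat g_n$ with $\bar g_n$, the second compares $\bar g_n$ with $\tilde g_n$, and the third controls the normalizing constants. Put $\delta_{ni}\triangleq\hat W_i/\tilde W_i-1$ and $\delta_n\triangleq\max_i|\delta_{ni}|$. Then
$$r_n\triangleq\frac{\tilde w_n}{\hat w_n}=1+\sum_i\delta_{ni}\hat\pi_{ni},\qquad \hat\pi_{ni}\triangleq\frac{\lambda_{ni}w_i}{\hat W_i\hat w_n}.\tag{3.1}$$
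The $\hat\pi_{ni}$ are nonnegative and sum to one, so $|r_n-1|\le\delta_n$.

**Lemma 3.3.** *The NPMLE $\hat g_n$ is the $\hat w_n$-fit of $\mathbb F_n$. If $U_t$ is the union of the faces of $\hat g_n$ and $\bar g_n$ containing $t$, then*
$$\bar g_n(t)\inf_{U_t}r_n\le\hat g_n(t)\le\bar g_n(t)\sup_{U_t}r_n .$$

*Proof.* The first assertion is a form of the Karush–Kuhn–Tucker conditions of [1]. The likelihood is unchanged when $g$ is multiplied by a constant. It increases when $g$ is lowered to the smallest nonnegative decreasing function with the same values at the observations. Hence a maximizer exists, by compactness, and is a step function with jumps only at observations.

The function $\hat g_n(1+\theta1_{(a,t]})$ is decreasing for $\theta\ge0$. If $t$ is a knot, it is also decreasing for small $\theta<0$. The derivative of $n^{-1}\log L_n$ along this path at $\theta=0$ is $\mathbb F_n(t)-\int_a^t\hat w_n\hat g_n$. This quantity is therefore nonpositive, and zero at the knots, which proves the first assertion.

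Let $(\hat\sigma,\hat\tau]$ be the face of $\hat g_n$ containing $t$, and let $K=(\bar\sigma,\hat\tau]$. By monotonicity and the signs of the two residuals at the endpoints of $K$,
$$\hat g_n(t)\int_K\hat w_n\le\int_K\hat g_n\hat w_n\le\int_Kd\mathbb F_n\le\int_K\bar g_n\tilde w_n\le\bar g_n(t)\int_K\tilde w_n .$$
This gives the upper bound. The interval $(\hat\sigma,\bar\tau]$ gives the lower bound in the same way. ∎

**Lemma 3.4.** *The function $E_n\triangleq D_n-\tilde w_n\Delta_n$ is nonnegative at the knots of $\tilde g_n$ and nonpositive at the knots of $\bar g_n$. It satisfies*
$$E_n(t)=\int_a^t\big\{\tilde w_n(\bar g_n-\tilde g_n)-\tilde w_n'\Delta_n\big\}.\tag{3.2}$$
*Moreover,*
$$\frac{\int_{I_t}\tilde w_n'\Delta_n}{\int_{I_t}\tilde w_n}\le\bar g_n(t)-\tilde g_n(t)\le\frac{\int_{J_t}\tilde w_n'\Delta_n}{\int_{J_t}\tilde w_n},\tag{3.3}$$
*and $\|\bar g_n-\tilde g_n\|_p\le L\kappa^{-1/p}\|\Delta_n\|_p$ for $1\le p\le\infty$.*

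*Proof.* The signs follow because $D_n$ and $\Delta_n$ are nonnegative and vanish at the respective knots. By (2.1) and integration by parts,
$$\int_a^t\tilde w_n\tilde g_n-\mathbb F_n(t)=\int_{(a,t]}\tilde w_n\,d\Delta_n=\tilde w_n(t)\Delta_n(t)-\int_a^t\tilde w_n'\Delta_n .$$
Subtracting this from the definition of $D_n$ gives (3.2).

On $I_t$ we have $\bar g_n\le\bar g_n(t)$ and $\tilde g_n\ge\tilde g_n(t)$. Also $E_n(\tilde\tau)-E_n(\bar\sigma)\ge0$. Hence
$$[\bar g_n(t)-\tilde g_n(t)]\int_{I_t}\tilde w_n\ge\int_{I_t}\tilde w_n(\bar g_n-\tilde g_n)\ge\int_{I_t}\tilde w_n'\Delta_n .$$
On $J_t$ all these inequalities are reversed. This proves (3.3), and with it the norm bound for $p=\infty$.

For finite $p$, fix $\theta\ge0$ and let $(u,v]$ be a component of $\{\bar g_n-\tilde g_n>\theta\}$. Both functions decrease, so $u$ is a knot of $\tilde g_n$ and $v$ is a knot of $\bar g_n$. Thus $E_n(v)\le E_n(u)$, and (3.2) yields
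$$\int_u^v\tilde w_n(\bar g_n-\tilde g_n-\theta)\le\int_u^v\tilde w_n(L\Delta_n-\theta)_+ .$$
The components of $\{\tilde g_n-\bar g_n>\theta\}$ are treated symmetrically. Summing over all components,
$$\int\tilde w_n(|\bar g_n-\tilde g_n|-\theta)_+\le\int\tilde w_n(L\Delta_n-\theta)_+ .$$
For $p=1$ take $\theta=0$, and for $p>1$ integrate against $p(p-1)\theta^{p-2}d\theta$. Removing the weight $\tilde w_n$ costs the factor $\kappa^{-1/p}$. ∎

**Lemma 3.5.** *Let $G$ and $G^*$ be probability measures on $[a,b]$. Put $\varphi_i\triangleq w_i/\int w_i\,dG$ and $\delta\triangleq\max_i|\int\varphi_i\,dG^*-1|$. Suppose that $dG^*=r\,dQ$ for a finite measure $Q$ and a function $r$ with $|r-1|\le\delta$. Then*
$$\delta\le\kappa^{-2}\max_i|e_i|,\qquad e_i\triangleq\int(\varphi_i-\kappa)\,d(Q-G).$$

*Proof.* We have $\varphi_i-\kappa\ge0$, $\int(\varphi_i-\kappa)\,dQ=1-\kappa+e_i$, and
$$\int\varphi_i\,dG^*-1=\int(\varphi_i-\kappa)(r-1)\,dQ+e_i .$$
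With $e=\max_i|e_i|$, it follows that $\delta\le\delta(1-\kappa+e)+e$, that is, $\kappa\delta\le(1+\delta)e$. Finally, $1+\delta\le\kappa^{-1}$ because $\kappa\le\varphi_i\le\kappa^{-1}$. ∎

*Proof of Theorem 3.1.* Lemma 3.3 gives $|\hat g_n-\bar g_n|\le\delta_n\bar g_n$. So Lemma 3.5 applies with $G=\mathbb G_n$, $dG^*=\hat g_n\,dx$ and $dQ=\bar g_n\,dx$. By integration by parts and Lemma 3.4,
$$|e_i|=\Big|\int(\varphi_i-\kappa)(\bar g_n-\tilde g_n)-\int\varphi_i'\Delta_n\Big|\le2L\kappa^{-2}\|\Delta_n\|_1 .$$
Therefore
$$\delta_n\le2L\kappa^{-4}\|\Delta_n\|_1.\tag{3.4}$$
Since $|\hat g_n-\tilde g_n|\le(1+\delta_n)|\bar g_n-\tilde g_n|+\delta_n\tilde g_n$ and $1+\delta_n\le\kappa^{-1}$, both inequalities follow from Lemma 3.4. ∎

*Proof of Corollary 3.2.* Let $r_n^0\triangleq w_n/\tilde w_n$. As in (3.1), this is a convex combination of the ratios $\tilde W_i/W_i$, and the coefficients have logarithmic derivatives bounded by $2L$.

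Apply Lemma 3.5 with $G=G_0$, $G^*=\mathbb G_n$ and $dQ=d\mathbb F_n/w_n$. Since $\|\mathbb F_n-\bar F_n\|_\infty=O_p(n^{-1/2})$, integration by parts gives $e_i=O_p(n^{-1/2})$. Thus
$$\max_i|\tilde W_i/W_i-1|+\|r_n^0-1\|_\infty+\|(r_n^0)'\|_\infty=O_p(n^{-1/2}).\tag{3.5}$$
By (2.1),
$$\mathbb G_n(t)=\int_a^tr_n^0g_0+\int_{(a,t]}\frac{r_n^0}{w_n}\,d(\mathbb F_n-\bar F_n).\tag{3.6}$$
So $\|\mathbb G_n-G_0\|_\infty=O_p(n^{-1/2})$, as is also known from [9]. Marshall's lemma [19] states that $\|\mathcal M\mathbb G_n-G_0\|_\infty\le\|\mathbb G_n-G_0\|_\infty$ for concave $G_0$. Hence $\|\Delta_n\|_\infty=O_p(n^{-1/2})$, and the first claim follows from Theorem 3.1.

If $g_0$ is bounded, then
$$\|\tilde g_n\|_\infty=\sup_t\frac{\mathbb G_n(t)}{t-a}\le\kappa^{-2}\|g_0\|_\infty\sup_t\frac{\mathbb F_n(t)}{\bar F_n(t)} .$$
The last supremum is $O_p(1)$. Indeed, by Daniels' theorem [21, Section 9.1], the corresponding supremum for each sample exceeds $x\ge1$ with probability $1/x$. ∎

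## 4. Second-order asymptotics of $\hat g_n-\tilde g_n$

The following conditions are those of [2], apart from a redundant Lipschitz condition on $w_i\circ g_0^{-1}$.

**Assumption 1.**

(i) $g_0$ is decreasing and differentiable on $(a,b)$, with $0<c\triangleq\inf|g_0'|\le\sup|g_0'|<\infty$;

(ii) $g_0$ is bounded away from zero on $[a,b]$;

(iii) $w_1,\dots,w_s$ are positive and Lipschitz on $[a,b]$.

One more condition is needed for the constant in the supremum distance.

**Assumption 2.** $g_0,w_1,\dots,w_s$ are continuously differentiable on $[a,b]$.

Let $\mathbb B$ be a standard two-sided Brownian motion, and put $Z(y)\triangleq\mathbb B(y)-y^2$ and $\zeta\triangleq\mathcal MZ-Z$. Almost surely, zero is interior to a bounded maximal interval $[\sigma,\tau]$ on which $\mathcal MZ$ is affine (Lemma 4.4). Define
$$\mathbb A\triangleq\frac1{\tau-\sigma}\int_\sigma^\tau\zeta,\qquad\mu\triangleq\mathbb E\zeta(0).$$
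The local scale is described by
$$\nu\triangleq\frac{g_0}{w},\qquad\gamma\triangleq\Big(\frac{2\nu^2}{|g_0'|}\Big)^{1/3},\qquad\rho\triangleq\frac{w'}{w}\,\gamma .$$

To describe the effect of the normalizing constants, put $\phi_i\triangleq w_i/W_i$, $\pi_i\triangleq\lambda_i\phi_i/w$, and
$$P_{ij}\triangleq\int\phi_i\pi_jg_0,\qquad q_j\triangleq\int\pi_jg_0,\qquad\beta_i\triangleq-\mu\int\gamma w\Big(\frac{\phi_i-1}{w}\Big)' .$$
Then define
$$d\triangleq(I-P+\mathbf 1q^T)^{-1}\beta,\qquad\psi\triangleq g_0\sum_{j=1}^sd_j\pi_j .$$
The inverse exists. Indeed, $P$ is a stochastic matrix with positive entries, and $\lambda^TP=\lambda^T$. If $(I-P+\mathbf 1q^T)x=0$, multiplication by $\lambda^T$ gives $q^Tx=0$. Then $x=Px$, so $x$ is constant, and hence $x=0$.

Put $\varepsilon_n\triangleq(\log n/n)^{1/3}$. The main result of this article is the following.

**Theorem 4.1.** *Suppose that Assumption 1 holds.*

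*(a) Let $t_1,\dots,t_k$ be distinct points of $(a,b)$ at which every $w_i$ is differentiable. Then*
$$\Big(n^{2/3}[\hat g_n(t_j)-\tilde g_n(t_j)]\Big)_{j\le k}\xrightarrow{d}\Big(\rho(t_j)\mathbb A_j+\psi(t_j)\Big)_{j\le k},$$
*where the $\mathbb A_j$ are independent copies of $\mathbb A$. The law of $\mathbb A$ has support $[0,\infty)$.*

*(b) For $1\le p<\infty$,*
$$n^{2p/3}\int_a^b|\hat g_n-\tilde g_n|^p\xrightarrow{\mathbb P}\int_a^b\mathbb E|\rho(t)\mathbb A+\psi(t)|^p\,dt<\infty .$$

*(c) $\|\hat g_n-\tilde g_n\|_\infty=O_p(\varepsilon_n^2)$. If Assumption 2 also holds, then*
$$\Big(\frac n{\log n}\Big)^{2/3}\|\hat g_n-\tilde g_n\|_\infty\xrightarrow{\mathbb P}\frac18\max_{[a,b]}|\rho| .$$

The limit in (a) is nondegenerate at $t_j$ exactly when $w'(t_j)\ne0$. The limits in (b) and (c) are positive whenever $w$ is not constant.

We first outline the proof. By (3.3), $\bar g_n(t)-\tilde g_n(t)$ lies between two local averages of $\Delta_n$, each multiplied by approximately $w'(t)/w(t)$. We show that the two averaging intervals agree asymptotically, and this produces the term $\rho\mathbb A$. By Lemma 3.3, $\hat g_n-\bar g_n$ is governed by the $\delta_{ni}$. These solve an approximate linear system driven by integrals of $\Delta_n$, and this produces $\psi$.

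Both steps are carried out for a Gaussian version of $\mathbb G_n$.

**Proposition 4.2.** *Under Assumption 1, the samples can be realized together with a centered continuous Gaussian process $M_n$ having independent increments and variance $\int_a^t\nu_n$, where $\nu_n\triangleq g_0/w_n$, so that the following hold. Put $Y_n\triangleq G_0+n^{-1/2}M_n$ and $\Gamma_n\triangleq\mathcal MY_n-Y_n$.*

*(i) $\|\Delta_n\|_\infty=O_p(\varepsilon_n^2)$ and $\|\Delta_n-\Gamma_n\|_\infty=O_p(\varepsilon_n^3)$.*

*(ii) The longest face of $\tilde g_n$, $\bar g_n$ or $\hat g_n$ has length $O_p(\varepsilon_n)$, and $\|E_n\|_\infty=O_p(\varepsilon_n^3)$.*

*(iii) Uniformly in $t$ and in $(u,v]\in\{I_t,J_t\}$,*
$$\sup_{x\in[u,v]}|\Gamma_n(x)-C_{Y_n}(u,v;x)|=O_p(\varepsilon_n^3).$$

To pass to local limits we need a continuity property. Let $z$ be continuous on $\mathbb R$ and bounded above by a strictly concave parabola. Call $z$ *regular* if there are $\sigma<0<\tau$ such that $[\sigma,\tau]$ is a maximal interval on which $\mathcal Mz$ is affine, and $\mathcal Mz>z$ on $(\sigma,\tau)$. In that case put
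$$\mathcal A(z)\triangleq\frac1{\tau-\sigma}\int_\sigma^\tau(\mathcal Mz-z).$$
An example, for $k,x>0$, is
$$z_{k,x}(y)\triangleq-\tfrac12ky^2+2k\min(y^2,x^2/4).\tag{4.1}$$
Its majorant is constant on $[-x/2,x/2]$ and equals $z_{k,x}$ elsewhere. Direct integration gives $\mathcal A(z_{k,x})=kx^2/4$.

**Lemma 4.3.** *Let $z_n$ be continuous functions on closed intervals that eventually contain every compact set. Suppose that $z_n\to z$ locally uniformly and that $z_n(y)\le K-c'y^2$ for fixed $K,c'>0$. Then $\mathcal Mz_n\to\mathcal Mz$ locally uniformly. Suppose in addition that $z$ is regular, and that nondegenerate intervals $[\sigma_n,\tau_n]\ni0$ satisfy*
$$\sup_{y\in[\sigma_n,\tau_n]}|(\mathcal Mz_n-z_n)(y)-C_{z_n}(\sigma_n,\tau_n;y)|\to0 .$$
*Then $\sigma_n\to\sigma$ and $\tau_n\to\tau$.*

**Lemma 4.4.** *$Z$ is almost surely regular, and the law of $\mathbb A=\mathcal A(Z)$ has support $[0,\infty)$.*

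The next proposition is used at fixed points for part (a), and at randomly selected points for part (c).

**Proposition 4.5.** *Let Assumption 1 hold, let $\eta_n$ be $n^{-1/3}$ or $\varepsilon_n$, and let $t_n\xrightarrow{\mathbb P}t\in(a,b)$. Assume either that $t_n=t$ and every $w_i$ is differentiable at $t$, or that Assumption 2 holds. Put*
$$z_n(y)\triangleq\eta_n^{-2}\{Y_n(t_n+\eta_ny)-Y_n(t_n)\}-\eta_n^{-1}g_0(t_n)y.\tag{4.2}$$
*Suppose that $\sup_y\{z_n(y)+cy^2/4\}=O_p(1)$. Suppose also that $z_n\xrightarrow dz$ for the topology of locally uniform convergence, with $z$ almost surely regular. Then*
$$\eta_n^{-2}[\bar g_n(t_n)-\tilde g_n(t_n)]\xrightarrow d\frac{w'(t)}{w(t)}\mathcal A(z).$$
*The conclusion holds jointly for finitely many such sequences if their processes $z_n$ converge jointly.*

Finally, integrals are handled by a law of large numbers.

**Lemma 4.6.** *Let $X_n$ be measurable processes on $(a,b)$ with $\int X_n^2=O_p(1)$. Suppose that, for almost every $(t,t')$, the pair $(X_n(t),X_n(t'))$ converges in distribution to a pair of independent variables distributed as $X(t)$ and $X(t')$. Then $\int\mathbb E|X(t)|\,dt<\infty$, and*
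$$\int\chi X_n\xrightarrow{\mathbb P}\int\chi(t)\,\mathbb EX(t)\,dt$$
*for every bounded measurable $\chi$.*

Lemmas 4.3, 4.4 and 4.6 are proved in the Appendix. We now prove Proposition 4.2, Proposition 4.5 and Theorem 4.1, in this order.

*Proof of Proposition 4.2.* By the theorem of Komlós, Major and Tusnády [14], a uniform empirical process based on $m$ observations can be coupled to a Brownian bridge with uniform error $O_p(m^{-1/2}\log m)$. Applying it to each sample, we obtain independent Brownian motions $B_1,\dots,B_s$ such that, uniformly,
$$\mathbb F_n-\bar F_n=n^{-1/2}\sum_i\lambda_{ni}^{1/2}\{B_i(F_i)-B_i(1)F_i\}+O_p(\varepsilon_n^3).$$
The process $M_n(t)\triangleq\sum_i\lambda_{ni}^{1/2}\int_a^tw_n^{-1}\,dB_i(F_i)$ has independent increments and variance $\int_a^tw_n^{-2}\,d\bar F_n=\int_a^t\nu_n$.

By (3.5) and integration by parts, replacing $r_n^0$ by $1$ in the second term of (3.6) causes an error $O_p(n^{-1})$. Another integration by parts gives, uniformly in $t$,
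$$\mathbb G_n(t)=Y_n(t)+\int_a^t\xi_n+O_p(\varepsilon_n^3),\tag{4.3}$$
where
$$\xi_n\triangleq(r_n^0-1)g_0-n^{-1/2}\sum_i\lambda_{ni}^{1/2}B_i(1)f_i/w_n .$$
Both the supremum norm and the Lipschitz constant of $\xi_n$ are $O_p(n^{-1/2})$. Consequently, uniformly over intervals of length $O_p(\varepsilon_n)$,
$$C_{\mathbb G_n}-C_{Y_n}=O_p(n^{-1/2}\varepsilon_n^2+\varepsilon_n^3)=O_p(\varepsilon_n^3).\tag{4.4}$$

Since $\nu_n$ is uniformly bounded, Lévy's modulus of continuity gives a sequence $K_n=O_p(1)$ such that, for all $u,v$,
$$n^{-1/2}|M_n(v)-M_n(u)|\le K_n\{\varepsilon_n^{3/2}|v-u|^{1/2}+\varepsilon_n^3\}.\tag{4.5}$$
By (4.3), the increments of $\mathbb G_n-G_0$ obey the same bound after $K_n$ is enlarged. Also, $G_0(x)+cx^2/2$ is concave. Thus, for $H=\mathbb G_n$ and for $H=Y_n$,
$$C_H(u,v;x)\le-\tfrac c2(x-u)(v-x)+K_n\{\varepsilon_n^{3/2}(v-u)^{1/2}+\varepsilon_n^3\}.\tag{4.6}$$
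Evaluating at the midpoint gives the following fact.

> $(*)$ Intervals $[u,v]$ with $C_H(u,v;\frac{u+v}2)\ge-O_p(\varepsilon_n^2)$ have length $O_p(\varepsilon_n)$, uniformly.

(i) We have $(\mathcal MH-H)(x)\ge C_H(u,v;x)$ for every $[u,v]\ni x$. When the left side is positive, equality holds for an interval on which $C_H(u,v;\cdot)=\mathcal MH-H\ge0$. By $(*)$, such intervals have length $O_p(\varepsilon_n)$. The first claim now follows from (4.6), and the second from (4.4).

(ii) By (i), Lemma 3.4, Theorem 3.1 and Corollary 3.2,
$$\|\bar g_n-\tilde g_n\|_\infty+\|\hat g_n-\tilde g_n\|_\infty=O_p(\varepsilon_n^2).\tag{4.7}$$
So $\tilde g_n$ oscillates by $O_p(\varepsilon_n^2)$ on any face of any of the three estimators. On such a face, $C_{\mathbb G_n}=C_{\mathcal M\mathbb G_n}-C_{\Delta_n}=O_p(\varepsilon_n^2)$, and $(*)$ bounds its length.

By (3.2), $\|E_n'\|_\infty=O_p(\varepsilon_n^2)$. Every point is within $O_p(\varepsilon_n)$ of a knot of $\tilde g_n$, where $E_n\ge0$, and of a knot of $\bar g_n$, where $E_n\le0$. Hence $\|E_n\|_\infty=O_p(\varepsilon_n^3)$.

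(iii) At a knot of $\bar g_n$ we have $\Delta_n=-E_n/\tilde w_n$. So $\Delta_n(u)$ and $\Delta_n(v)$ are $O_p(\varepsilon_n^3)$, and $C_{\Delta_n}=-\Delta_n+O_p(\varepsilon_n^3)$ on $[u,v]$.

The interval $(u,v]$ lies in the union of the faces of $\tilde g_n$ and $\bar g_n$ containing $t$. By (4.7) and (ii), $C_{\mathcal M\mathbb G_n}=O_p(\varepsilon_n^3)$ on it. Therefore $\Delta_n=C_{\mathbb G_n}+O_p(\varepsilon_n^3)$ on $[u,v]$. Now apply (i) and (4.4). ∎

*Proof of Proposition 4.5.* Rescale space by $x=t_n+\eta_ny$. Then $\eta_n^{-2}\Gamma_n$ becomes $\mathcal Mz_n-z_n$. The errors of order $\varepsilon_n^3$ in Proposition 4.2 become $o_p(1)$, because $\varepsilon_n^3=o(\eta_n^2)$.

It suffices to find, within each subsequence, a further subsequence along which the conclusion holds. We apply the theorems of Prokhorov and Skorokhod to $z_n$ jointly with the finitely many real variables involved, regarded as elements of $[-\infty,\infty]$. We may then assume that all the stated convergences hold almost surely, and that $\sup_y\{z_n(y)+cy^2/4\}$ is almost surely bounded in $n$.

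By Proposition 4.2(iii) and Lemma 4.3, the rescaled endpoints of both $I_{t_n}$ and $J_{t_n}$ converge to $\sigma$ and $\tau$. Moreover, locally uniformly in $y$,
$$\eta_n^{-2}\Delta_n(t_n+\eta_ny)\to(\mathcal Mz-z)(y),\qquad\tilde w_n(t_n+\eta_ny)\to w(t),$$
where the second limit uses (3.5).

The functions $y\mapsto\tilde w_n'(t_n+\eta_ny)$ are uniformly bounded. Under either smoothness hypothesis, their primitives satisfy
$$\eta_n^{-1}\{\tilde w_n(t_n+\eta_ny)-\tilde w_n(t_n)\}\to w'(t)y .$$
These functions therefore converge weakly in $L_2$ to the constant $w'(t)$ on compact sets. It follows that both bounds in (3.3), multiplied by $\eta_n^{-2}$, converge to $\{w'(t)/w(t)\}\mathcal A(z)$. The argument applies simultaneously to finitely many sequences. ∎

*Proof of Theorem 4.1.* The first claim of (c) is contained in (4.7). We prove the remaining claims in four steps.

*Step 1: local limits.* Let $z_{n,t}$ be the process (4.2) with $t_n=t$ and $\eta_n=n^{-1/3}$. It is distributed as
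$$\mathbb B\Big(\int_0^y\nu_n(t+xn^{-1/3})\,dx\Big)+n^{1/3}\int_0^y\{g_0(t+xn^{-1/3})-g_0(t)\}\,dx .$$
The drift is at most $-cy^2/2$. If $\bar\nu$ bounds all the $\nu_n$, then $\sup_y\{z_{n,t}(y)+cy^2/4\}$ is stochastically bounded by $\sup_x\{\mathbb B(x)-cx^2/(4\bar\nu^2)\}$. This variable has finite moments of all orders and depends on neither $n$ nor $t$.

Locally uniformly, $z_{n,t}$ converges in distribution to
$$\nu(t)^{1/2}\mathbb B(y)-\tfrac12|g_0'(t)|y^2\ \overset d=\ \gamma(t)Z(y/\alpha(t)),\qquad\alpha\triangleq(4\nu/g_0'^2)^{1/3}.$$
The limits at distinct points are independent, because $M_n$ has independent increments. Proposition 4.5 and Lemma 4.4 now give
$$\big(n^{2/3}[\bar g_n(t_j)-\tilde g_n(t_j)]\big)_{j\le k}\xrightarrow d\big(\rho(t_j)\mathbb A_j\big)_{j\le k}.\tag{4.8}$$

*Step 2: integrals of the gap.* We have $0\le n^{2/3}\Gamma_n(t)=\mathcal Mz_{n,t}(0)\le\sup z_{n,t}$. So all moments of $n^{2/3}\Gamma_n(t)$ are bounded uniformly in $n$ and $t$. By Lemma 4.3, this variable converges in distribution to $\gamma(t)\zeta(0)$, with independent limits at distinct points. Lemma 4.6 and Proposition 4.2(i) give, for finite $p$ and bounded measurable $\chi$,
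$$\|\Delta_n\|_p=O_p(n^{-2/3}),\qquad n^{2/3}\int\chi\Delta_n\xrightarrow{\mathbb P}\mu\int\chi\gamma.\tag{4.9}$$
In particular, $\delta_n=O_p(n^{-2/3})$ by (3.4).

*Step 3: normalizing constants.* By (3.5) and the bound on $\delta_n$, $\hat\pi_{nj}\to\pi_j$ uniformly in probability. The $\pi_j$ are uniformly continuous, and all faces shrink by Proposition 4.2(ii). Hence Lemma 3.3 and (3.1) imply, uniformly on $(a,b]$,
$$\hat g_n-\bar g_n=\bar g_n\Big\{\sum_j\delta_{nj}\pi_j+o_p(n^{-2/3})\Big\}.\tag{4.10}$$
The concave functions $\mathcal M\mathbb G_n$ converge uniformly to $G_0$ in probability, and $\|\tilde g_n\|_\infty=O_p(1)$. So $\tilde g_n\to g_0$ in probability, at every interior point and in $L_1$. By (4.7), the same is true of $\bar g_n$.

Put $\chi_{ni}\triangleq w_i/\tilde W_i-1$. Then $\int\chi_{ni}\hat g_n=\delta_{ni}$ and $\int\chi_{ni}\,d\mathbb G_n=0$. By (2.1), $\bar g_n\,dx-d\mathbb G_n=dD_n/\tilde w_n$. Therefore
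$$\delta_{ni}=\int\chi_{ni}(\hat g_n-\bar g_n)+\int\frac{\chi_{ni}}{\tilde w_n}\,dD_n .$$
By (4.10), the first term equals $\sum_j(P_{ij}-q_j)\delta_{nj}+o_p(n^{-2/3})$. The second term equals
$$-\int\Big(\frac{\chi_{ni}}{\tilde w_n}\Big)'(\tilde w_n\Delta_n+E_n)=n^{-2/3}\beta_i+o_p(n^{-2/3}).$$
Here we used (4.9), Proposition 4.2(ii), and the convergence in probability of $\tilde w_n(\chi_{ni}/\tilde w_n)'$ to $w((\phi_i-1)/w)'$ in $L_\infty$.

Inverting $I-P+\mathbf 1q^T$ gives $n^{2/3}\delta_{nj}\xrightarrow{\mathbb P}d_j$. By (4.10),
$$n^{2/3}[\hat g_n(t)-\bar g_n(t)]\xrightarrow{\mathbb P}\psi(t)\ \ (a<t<b),\qquad\|\hat g_n-\bar g_n\|_\infty=O_p(n^{-2/3}).\tag{4.11}$$

*Step 4: conclusion.* Part (a) follows from (4.8), (4.11) and Lemma 4.4.

For (b), Theorem 3.1 and (4.9) give $\|\hat g_n-\tilde g_n\|_{2p}=O_p(n^{-2/3})$. The weights are differentiable almost everywhere. So, by (a), Lemma 4.6 applies to $X_n=|n^{2/3}(\hat g_n-\tilde g_n)|^p$.

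For the limit in (c), we may replace $\hat g_n$ by $\bar g_n$ because of (4.11). The result then follows from Propositions 5.1 and 5.2 below and the continuity of $\rho$. ∎

## 5. The constant in the supremum distance

It remains to prove matching upper and lower bounds for $\|\bar g_n-\tilde g_n\|_\infty$. Both rest on an elementary identity. For $k,\nu>0$,
$$\max_{x\ge0}\Big\{\Big(\frac{\nu x}{18}\Big)^{1/2}-\frac{kx^2}{12}\Big\}=\frac{kx_*^2}4=\frac18\Big(\frac{2\nu^2}k\Big)^{1/3},\qquad x_*\triangleq\Big(\frac\nu{2k^2}\Big)^{1/3}.\tag{5.1}$$

**Proposition 5.1.** *Under Assumptions 1 and 2,*
$$\varepsilon_n^{-2}\|\bar g_n-\tilde g_n\|_\infty\le\tfrac18\max|\rho|+o_p(1).$$

**Proposition 5.2.** *Under Assumptions 1 and 2, for each $t\in(a,b)$ there are random points $t_n$ such that*
$$\varepsilon_n^{-2}[\bar g_n(t_n)-\tilde g_n(t_n)]\xrightarrow{\mathbb P}\rho(t)/8 .$$

*Proof of Proposition 5.1.* For $u<v$, write $\ell=v-u$ and $m=(u+v)/2$. Define
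$$T_n(u,v)\triangleq\frac1\ell\int_u^vC_{Y_n}(u,v;y)\,dy=\frac1\ell\int_u^v(y-m)\,dY_n(y).$$
Under Assumption 2, $\tilde w_n'\to w'$ uniformly in probability. By (3.3) and Proposition 4.2, uniformly in $t$,
$$|\bar g_n(t)-\tilde g_n(t)|\le\max_{(u,v]\in\{I_t,J_t\}}\frac{|w'(u)|}{w(u)}T_n(u,v)+o_p(\varepsilon_n^2).$$
These intervals have length $O_p(\varepsilon_n)$. It therefore suffices to prove that, for each fixed $A$,
$$\sup_{0<v-u\le A\varepsilon_n}\{\varepsilon_n^{-2}T_n(u,v)-\gamma(u)/8\}\le o_p(1).\tag{5.2}$$

Uniformly over these intervals, $T_n(u,v)=-|g_0'(u)|\ell^2/12+o(\varepsilon_n^2)+N_n(u,v)$, where
$$N_n(u,v)\triangleq n^{-1/2}\Big\{\frac{M_n(u)+M_n(v)}2-\int_0^1M_n(u+y\ell)\,dy\Big\}.$$
This variable is centered normal with variance $\nu(u)\ell\{1+o(1)\}/(12n)$.

Fix $\theta>0$ and take a grid of mesh $\theta\varepsilon_n$. There are $O(\varepsilon_n^{-1})$ pairs of grid points at distance at most $A\varepsilon_n$. A standard normal variable exceeds $(\frac23\log n)^{1/2}$ with probability at most $n^{-1/3}=o(\varepsilon_n)$. Thus, with probability tending to one, none of the standardized $N_n$ at these pairs exceeds that level.

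For a general interval, move its endpoints inward to the nearest grid points. By (4.5), this changes $N_n$ by at most $2K_n\varepsilon_n^2(\theta^{1/2}+\varepsilon_n)$. If the interval contains fewer than two grid points, $|N_n|$ itself obeys this bound. With $x=\ell/\varepsilon_n$ we conclude that, with probability tending to one and for all intervals in (5.2),
$$\varepsilon_n^{-2}T_n(u,v)\le\Big(\frac{\nu(u)x}{18}\Big)^{1/2}-\frac{|g_0'(u)|x^2}{12}+2K_n(\theta^{1/2}+\varepsilon_n)+o(1).$$
Now use (5.1). Since $K_n=O_p(1)$ does not depend on $\theta$, letting $\theta\downarrow0$ proves (5.2). ∎

*Proof of Proposition 5.2.* Put $k=|g_0'(t)|$ and $x=(\nu(t)/(2k^2))^{1/3}$. For $1\le j\le j_n\triangleq\lfloor\varepsilon_n^{-1}(\log n)^{-2}\rfloor$, let
$$m_j\triangleq t+j\varepsilon_n\log n,\qquad Q_j\triangleq[m_j-x\varepsilon_n/2,\ m_j+x\varepsilon_n/2].$$
For large $n$ these intervals are disjoint, and they approach $t$ uniformly. Define
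$$S_j\triangleq\frac1{s_j}\int_{Q_j}(y-m_j)\,dM_n(y),\qquad s_j^2\triangleq\int_{Q_j}(y-m_j)^2\nu_n(y)\,dy .$$
Uniformly in $j$, $s_j^2\sim\nu(t)x^3\varepsilon_n^3/12$. The $S_j$ are independent standard normal variables. Let $j^*$ be the index of the largest, and put $t_n\triangleq m_{j^*}$. Since $\log j_n\sim\frac13\log n$,
$$S_{j^*}=(\tfrac23\log n)^{1/2}\{1+o_p(1)\}.$$

Fix $A>0$. For $|y|\le A$, Gaussian regression on $S_j$ gives
$$M_n(m_j+\varepsilon_ny)-M_n(m_j)=S_jc_j(y)+R_j(y),$$
where, uniformly in $j$ and $y$,
$$c_j(y)=\frac1{s_j}\int_{m_j}^{m_j+\varepsilon_ny}1_{Q_j}(u)(u-m_j)\nu_n(u)\,du=\frac{\nu(t)\varepsilon_n^2}{2s_j}\{\min(y^2,x^2/4)+o(1)\}.$$

For large $n$, the window $[m_j-A\varepsilon_n,m_j+A\varepsilon_n]$ meets no $Q_i$ with $i\ne j$. So $R_j$ is uncorrelated with, and hence independent of, the whole vector $(S_i)_i$. By Doob's inequality and $c_j=O(\varepsilon_n^{1/2})$,
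$$\max_j\mathbb E\sup_{|y|\le A}|R_j(y)|=O(\varepsilon_n^{1/2}).$$
By independence, the same bound holds for $R_{j^*}$. Thus $\varepsilon_n^{-2}n^{-1/2}R_{j^*}=O_p((\log n)^{-1/2})$, uniformly on $[-A,A]$. On the other hand,
$$\varepsilon_n^{-2}n^{-1/2}S_{j^*}c_{j^*}(y)\xrightarrow{\mathbb P}\frac12\Big(\frac{8\nu(t)}{x^3}\Big)^{1/2}\min(y^2,x^2/4)=2k\min(y^2,x^2/4),$$
again uniformly on $[-A,A]$.

The contribution of $G_0$ to (4.2), with $\eta_n=\varepsilon_n$, tends to $-ky^2/2$. Hence $z_n$ converges locally uniformly in probability to the regular function $z_{k,x}$ of (4.1). By (4.5),
$$z_n(y)\le-cy^2/2+K_n(|y|^{1/2}+\varepsilon_n),$$
so Proposition 4.5 applies. Finally, $\mathcal A(z_{k,x})=kx^2/4=\gamma(t)/8$ by (5.1). ∎

## 6. Discussion

The two terms in Theorem 4.1(a) have different origins. The random term arises because the two estimators weight the observations within a face differently, and it depends on the sampling design through the pooled weight $w$ alone. The deterministic term comes from the normalizing constants. For one biased sample it reduces to
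$$\psi=-\mu\, g_0\int_a^b\rho .$$

The results also allow limit theorems to be transferred. For any bounded decreasing density, Corollary 3.2 shows that the two estimators share every pointwise, $L_p$ or supremum limit law whose normalizing factor is $o(n^{1/2})$. Under Assumption 1, the same holds for normalizing factors that are $o((n/\log n)^{2/3})$.

Our constants depend on $\kappa$, so the proofs do not cover weights that vanish or supports that are unbounded. When $w$ is constant, the limit in Theorem 4.1(c) is zero, and we have not determined the exact uniform rate in that case.

## Appendix A: Proofs of auxiliary lemmas

*Proof of Lemma 4.3.* Put $z_n^*(\theta)\triangleq\sup_y\{z_n(y)-\theta y\}$, and define $z^*$ similarly. For bounded $\theta$, the quadratic bound and the convergence of $z_n(0)$ confine these suprema to a fixed compact set. Hence $z_n^*\to z^*$ locally uniformly.

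Next, $\mathcal Mz_n(y)=\inf_\theta\{z_n^*(\theta)+\theta y\}$. The expression in braces is at most $K$ at $\theta=0$, and is at least $z_n(y\pm1)\mp\theta$. For bounded $y$, the infimum may therefore be restricted to a fixed compact set. This proves the first claim.

For the second claim, the hypothesis implies that $(\mathcal Mz_n-z_n)(\tau_n)\to0$. It also implies that $\mathcal Mz_n$ is uniformly within $o(1)$ of an affine function on $[\sigma_n,\tau_n]$. Let $\tau^*\in[0,\infty]$ be a subsequential limit of $\tau_n$.

If $\tau^*<\tau$, then $\mathcal Mz(\tau^*)=z(\tau^*)$, which contradicts regularity. If $\tau^*>\tau$, then $\mathcal Mz$ is affine on $[0,\tau']$ for some $\tau'>\tau$, which contradicts the maximality of $[\sigma,\tau]$. Hence $\tau_n\to\tau$. The argument for $\sigma_n$ is symmetric. ∎

*Proof of Lemma 4.4.* The structure of $\mathcal MZ$ is studied in depth in [11], but a short argument suffices here. Almost surely, $Z$ lies below a strictly concave parabola, and $\limsup_{y\downarrow0}Z(y)/y=\infty$. Thus $\zeta(0)>0$. It follows that zero is interior to a bounded maximal interval $[\sigma,\tau]$ on which $\mathcal MZ$ is affine, and that $\zeta$ vanishes at both endpoints.

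Suppose that $\zeta$ also vanishes inside this interval. Then there are disjoint compact intervals $Q_1<Q_2<Q_3$ with rational endpoints and $0\notin Q_2$, and a line that majorizes $Z$ on their union and touches it in each. We show that this has probability zero for each fixed triple.

The line is determined by the values of $Z$ on $Q_1\cup Q_3$, since the difference of two such lines would vanish somewhere in $Q_1$ and somewhere in $Q_3$. Choose a smooth compactly supported $\chi$ equal to one on $Q_2$ and to zero on $Q_1\cup Q_3\cup\{0\}$. Write $\mathbb B=\mathbb B^\circ+N\chi$, where $N=\int\chi'\,d\mathbb B/\int\chi'^2$ is a nondegenerate normal variable independent of $\mathbb B^\circ$. Given $\mathbb B^\circ$, the event can occur for at most one value of $N$. Hence $Z$ is almost surely regular.

For $x>0$, the function $z_{2,x}(y)+y^2$ belongs to the Cameron–Martin space of $\mathbb B$. Regard $\mathbb B$ as a Gaussian element of the separable Banach space of continuous functions $f$ with $f(y)/|y|\to0$ at infinity, normed by $\sup_y|f(y)|/(1+|y|)$. The support of a centered Gaussian measure contains its Cameron–Martin space. So, for every $\theta>0$, the event
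$$\sup_y\frac{|Z(y)-z_{2,x}(y)|}{1+|y|}<\theta$$
has positive probability.

By Lemma 4.3, $\mathcal A(z_n)\to\mathcal A(z_{2,x})$ for regular $z_n$ converging to $z_{2,x}$ in this norm. Thus $\mathcal A(z_{2,x})=x^2/2$ lies in the support of $\mathbb A$ for every $x>0$. Since $\mathbb A\ge0$, the support is $[0,\infty)$. ∎

*Proof of Lemma 4.6.* Let the superscript $(k)$ denote truncation to $[-k,k]$. By bounded convergence, the mean of $\int\chi X_n^{(k)}$ tends to $\int\chi\,\mathbb EX^{(k)}$. By asymptotic independence, its variance tends to zero. So it converges in probability to $\int\chi\,\mathbb EX^{(k)}$.

Apply this to $|X_n|$ with $\chi=1$. Since $\int|X_n|=O_p(1)$, the integrals $\int\mathbb E\min(|X|,k)$ are bounded in $k$. Hence $\int\mathbb E|X|<\infty$.

Finally,
$$\Big|\int\chi(X_n-X_n^{(k)})\Big|\le k^{-1}\|\chi\|_\infty\int X_n^2 .$$
The result follows by letting $n\to\infty$ and then $k\to\infty$. ∎
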